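# A Direct Proof that Profit Reallocation Expands Trade on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data product can be copied, refined and sold again, so one sale may start a whole tree of further sales. Profit reallocation mechanisms (PRMs) pass part of each later payment back to earlier sellers. Ma, Xin, Li, Zheng and Deng (2026) studied bounded valuations that are Markovian, positive and homogeneous, in the backward-induction equilibrium with ties broken toward the lowest price. They proved that every budget-feasible PRM weakly expands every trade relative to no reallocation, and that every budget-balanced PRM weakly improves welfare. Their proof passes through a sequence of intermediate mechanisms.

We give a short, self-contained proof of the same results under the same assumptions. In equilibrium, a buyer accepts when the ratio of her valuation to her seller's reaches a cutoff. Without reallocation, this cutoff is the monopoly price of the ratio. Under any PRM, a higher cutoff can increase neither the seller's direct revenue nor her royalties, so she does not choose one.

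**Keywords:** Data Trading · Profit Reallocation Mechanism · Posted Prices · Comparative Statics

## 1 Introduction

Data is not used up when it is sold [4]. A buyer can build a product from it and sell that product to several customers, who may do the same. Profit reallocation gives earlier sellers a share of these later sales [3]. Does this lead to more trade once every player adjusts her prices?

Ma et al. [1] answer this question for posted-price trading on a tree. Their main comparison theorem assumes bounded valuations that are Markovian, positive and homogeneous, and selects the backward-induction equilibrium with the lowest optimal prices. It states that, under any budget-feasible PRM, every buyer accepts at each valuation profile at which she would accept without reallocation.

The difficulty is that a PRM changes both the seller's incentives and the buyer's willingness to pay. Prices may therefore rise under reallocation (Example 1). The proof in [1] separates the two effects by changing the mechanism one edge at a time. It has three parts:

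- a scaling lemma;
- a comparison theorem for one such change, which treats four classes of unaffected trades and then argues by contradiction on the affected one;
- an interpolation from the baseline to the given PRM, each step of which is checked for feasibility and for the hypotheses of that theorem.

We keep the scaling idea and show that the other two parts are unnecessary. The point is to compare *cutoffs* instead of prices. Written in terms of the cutoff, the seller's direct revenue is a nonnegative multiple of one fixed function. All the effects of the mechanism on the buyer's willingness to pay go into the multiplier. The seller's remaining income is nonincreasing in the cutoff. Hence the smallest maximizer of the fixed function bounds the cutoff under every PRM, and the baseline attains this bound.

In summary, under the assumptions and equilibrium selection above, this paper provides:

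- One induction that constructs the equilibrium and puts it in cutoff form (Section 4.1);
- A proof of the trade-expansion theorem from a single inequality, followed by the welfare corollary (Section 4.2);
- A short derivation of the local comparison theorem of [1], on which the main result no longer depends (Section 4.3).

No result of [1] is assumed.

## 2 Related Work

*Profit reallocation in data markets.* Xin et al. [3] propose passing a fixed fraction of resale revenue upstream. Ma et al. [2] introduce general PRMs on chains and prove trade expansion by linking mechanisms that differ locally. The closest work is their tree version [1], from which we take the model and the statements we reprove (Theorems 3 and 4 and Corollary 2 there). Two ingredients of our argument also appear in [1]. Its Lemma 3 shows that equilibrium strategies are linear, and that a seller without royalties induces a cutoff that does not depend on the mechanism. Its proof of Theorem 3 splits the seller's gain into direct revenue and a nonincreasing royalty term, for a fixed buyer strategy. Our contribution is to make this split in the cutoff variable, where the buyer's strategy no longer has to be held fixed.

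*Monopoly pricing and comparative statics.* Adding a nonincreasing term to an objective cannot raise its smallest maximizer. This is an elementary case of monotone comparative statics [5, 6], and is the reasoning behind the textbook fact that a monopolist with lower costs charges weakly less [7]. We prove the case we need directly. The economic effect is related to double marginalization [8] and its mitigation by revenue sharing [9].

## 3 Model

We restate the model of [1].

### 3.1 Tree-Based Data Trading Game

The players $\mathcal I$ are the nodes of a finite tree whose root $r$ owns the data. We write $\mathrm{Parent}(j)$ and $\mathrm{Children}(j)$ as usual, $\mathrm{Path}(j)$ for the strict ancestors of $j$, and $\mathrm{Desc}(j)$ for its strict descendants. Let $\mathrm{Subtree}(j)=\{j\}\cup\mathrm{Desc}(j)$. Player $j$ privately knows her valuation $v_j$, which lies in a bounded interval. The law of the profile $\mathbf v$ is common knowledge.

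**Assumption 1 (Markovian).** Valuations are drawn from the root downward. Given all earlier draws, $v_j$ has distribution function $F_j(\cdot\mid v_{\mathrm{Parent}(j)})$.

**Assumption 2 (Positivity).** Almost surely, $v_j>0$ for all $j$.

**Assumption 3 (Homogeneity).** $F_j(\alpha v\mid\alpha w)=F_j(v\mid w)$ for all $j\ne r$ and $\alpha,v,w>0$.

Profiles with a nonpositive coordinate form a null set, about which Assumption 3 says nothing. As in the proofs of [1], we work with positive valuations throughout.

In trade $j\neq r$, the parent of $j$ posts a price $p_j\ge0$, and $j$ chooses $x_j\in\{0,1\}$. Player $j$ observes $p_j$ and the earlier prices and decisions on her path from the root. With $x_r=1$ and $p_r=0$, the indicator that $j$ obtains the data is

$$y_j=\prod_{\ell\in\mathrm{Path}(j)\cup\{j\}}x_\ell .$$

For $m\in\mathrm{Desc}(j)$, let $y_{m\mid j}$ be the product of the $x_\ell$ on the path from $j$ to $m$, excluding $j$ and including $m$.

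### 3.2 Profit Reallocation Mechanism

**Definition 1 (PRM).** A *PRM* $\pi$ gives each ancestor $i\in\mathrm{Path}(m)$ a share $\pi(m,i)\ge0$ of the payment in trade $m$, and gives other players nothing. It is required to be *budget feasible*: $\sum_i\pi(m,i)\le1$ for all $m\neq r$. It is *budget balanced* if all these sums equal $1$. The *baseline* $\pi^0$ gives every payment entirely to the direct seller.

### 3.3 Utility and Solution Concept

The utility of player $i$ is

$$U_i=y_i(v_i-p_i)+\sum_{m\in\mathrm{Desc}(i)}y_m\,\pi(m,i)\,p_m, \tag{1}$$

and social welfare is $\mathrm{SW}=\sum_iU_i$.

In the equilibrium selected in [1], each player $j\neq r$ is offered a price $p_j=\tilde p_j(v_{\mathrm{Parent}(j)})$ and accepts exactly when $\tilde s_j(v_j)\ge p_j$. To specify these functions, let $i=\mathrm{Parent}(j)$. The *gain* of a seller with valuation $v$ who offers price $p$ to $j$ is

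$$G_j(v,p)=\mathbb E\Big[\mathbf 1\{\tilde s_j(v_j)\ge p\}\Big(\pi(j,i)\,p+\sum_{m\in\mathrm{Desc}(j)}\pi(m,i)\,p_m\,y_{m\mid j}\Big)\;\Big|\;v_i=v\Big]. \tag{2}$$

We call the sum over $\mathrm{Desc}(j)$ the seller's *royalties*.

**Definition 2 (Equilibrium under $\pi$).** The *equilibrium under $\pi$* is the profile defined, from the leaves upward, by

$$\tilde s_j(v)=v+\sum_{m\in\mathrm{Children}(j)}\max_{p\ge0}G_m(v,p),\qquad \tilde p_j(v)=\min\operatorname*{argmax}_{p\ge0}G_j(v,p). \tag{3}$$

This is condition (12) of [1] with the tie-breaking rule of its Section 5. Lemma 1 shows that the recursion is well defined. For completeness, Appendix A.1 checks that it yields a perfect Bayesian equilibrium [10].

## 4 Equilibrium Comparison between PRMs

The *trade event* of $j\ne r$ is the set of profiles at which $j$ accepts in the equilibrium under $\pi$:

$$E_j(\pi)=\{\mathbf v:\tilde s_j(v_j)\ge\tilde p_j(v_{\mathrm{Parent}(j)})\}.$$

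### 4.1 Cutoff Form of the Equilibrium

Let $Z_j=v_j/v_{\mathrm{Parent}(j)}$. Homogeneity gives $F_j(zw\mid w)=F_j(z\mid1)$, so the conditional law of $Z_j$ is the same for every value of the parent. By Assumption 1, the ratios $Z_j$ are therefore independent of one another and of $v_r$. Each $Z_j$ is bounded, since it is independent of $v_{\mathrm{Parent}(j)}>0$ and their product is bounded. Define

$$R_j(t)=t\,\Pr[Z_j\ge t],\qquad \tau_j=\min\operatorname*{argmax}_{t\ge0}R_j(t).$$

Thus $\tau_j$ is the lowest monopoly price for a buyer of value $Z_j$. It does not depend on the mechanism.

To see that $\tau_j$ exists, take any bounded random variable $B\ge0$. The map $t\mapsto\mathbb E[B\,\mathbf 1\{Z_j\ge t\}]$ is nonincreasing and left-continuous, hence upper semicontinuous. So $R_j$, and every function of the form (4) below, is nonnegative, upper semicontinuous and zero for large $t$. Any such function has a smallest maximizer on $[0,\infty)$.

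**Lemma 1 (Cutoff Form).** *Let Assumptions 1–3 hold and let $\pi$ be a PRM. For each $j\ne r$, with $i=\mathrm{Parent}(j)$, there are a constant $a_j\ge1$ and a bounded random variable $B_j\ge0$ with the following property. If $t_j$ is the smallest maximizer on $[0,\infty)$ of*

$$g_j(t)=\pi(j,i)\,a_j\,R_j(t)+\mathbb E\big[B_j\,\mathbf 1\{Z_j\ge t\}\big], \tag{4}$$

*then for all $v>0$,*

$$\tilde s_j(v)=a_jv,\qquad \tilde p_j(v)=a_jt_jv,\qquad \max_{p\ge0}G_j(v,p)=g_j(t_j)\,v. \tag{5}$$

*In particular, $E_j(\pi)=\{Z_j\ge t_j\}$. Under the baseline, $B_j=0$.*

*Proof.* We induct from the leaves upward. Suppose the lemma holds for every $m\in\mathrm{Desc}(j)$, which is vacuous if $j$ is a leaf. By (3), $\tilde s_j(v)=a_jv$ with

$$a_j=1+\sum_{m\in\mathrm{Children}(j)}g_m(t_m)\ge1 .$$

Each $m\in\mathrm{Desc}(j)$ is offered $a_mt_mv_{\mathrm{Parent}(m)}$ and accepts exactly when $Z_m\ge t_m$. The royalties in (2) thus equal $v_iB_j$, where

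$$B_j=\sum_{m\in\mathrm{Desc}(j)}\pi(m,i)\,a_mt_m\,\frac{v_{\mathrm{Parent}(m)}}{v_i}\,y_{m\mid j}. \tag{6}$$

Here $v_{\mathrm{Parent}(m)}/v_i$ is a product of ratios $Z_\ell$, and $y_{m\mid j}$ is a product of indicators $\mathbf 1\{Z_\ell\ge t_\ell\}$, all with $\ell\in\mathrm{Subtree}(j)$. So $B_j$ is a bounded nonnegative function of these ratios, and $(Z_j,B_j)$ is independent of $v_i$. Under the baseline, every share in (6) is zero.

Given $v_i=v$, write the price offered to $j$ as $p=a_jtv$ with $t\ge0$. Player $j$ accepts exactly when $Z_j\ge t$, so (2) becomes

$$G_j(v,a_jtv)=v\,g_j(t).$$

Since $t\mapsto a_jtv$ is an increasing bijection of $[0,\infty)$, the last two identities in (5) follow. ∎

### 4.2 Comparison with the Baseline Mechanism

**Theorem 1 (Trade Expansion; Theorem 4 of [1]).** *Let Assumptions 1–3 hold. For every PRM $\pi$ and every $j\ne r$, the equilibria of Definition 2 satisfy $E_j(\pi^0)\subseteq E_j(\pi)$.*

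*Proof.* Under $\pi^0$ we have $g_j=a_jR_j$ with $a_j>0$, so $E_j(\pi^0)=\{Z_j\ge\tau_j\}$.

Under $\pi$, take any $t>\tau_j$. Then $R_j(t)\le R_j(\tau_j)$ by the choice of $\tau_j$, and $B_j\mathbf 1\{Z_j\ge t\}\le B_j\mathbf 1\{Z_j\ge\tau_j\}$ because $B_j\ge0$. By (4),

$$g_j(t)\le g_j(\tau_j).$$

The smallest maximizer of $g_j$ therefore satisfies $t_j\le\tau_j$, and $E_j(\pi)=\{Z_j\ge t_j\}\supseteq\{Z_j\ge\tau_j\}$. ∎

The argument covers the case where the direct seller's share is zero. It never uses budget feasibility, so it also applies when the platform subsidizes the shares.

**Corollary 1 (Welfare Improvement; Corollary 2 of [1]).** *Let Assumptions 1–3 hold and let $\pi$ be budget balanced. Equilibrium welfare under $\pi$ is at least that under $\pi^0$ at every positive valuation profile, and hence in expectation.*

*Proof.* Under a budget-balanced mechanism, which includes $\pi^0$, all payments cancel when (1) is summed over the players. Thus $\mathrm{SW}=\sum_iy_iv_i$. Each $y_i$ is a product of indicators of trade events, so by Theorem 1 it is weakly larger under $\pi$. Since $v_i>0$, so is the sum. ∎

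The following example shows why the comparison is made between cutoffs and not between prices.

*Example 1.* The root $r$ sells to $q$, who sells to $u$, who sells to two leaves. Let $v_r=1$ and let every ratio be uniform on $(0,1]$, so that $R_j(t)=t(1-t)$ on $[0,1]$ and $\tau_j=1/2$. Under the baseline, $a_u=3/2$ and $a_q=11/8$, so $q$ is offered the price $11/16$.

Now split each leaf's payment equally between $u$ and $q$, and change nothing else. Then $a_u=5/4$ and

$$g_u(t)=\tfrac54\,t(1-t)+\tfrac18(1-t^2)\qquad(0\le t\le1).$$

This gives $t_u=5/11$ and $a_q=31/22$. Trade $u$ strictly expands. The price offered to $q$ *rises* to $31/44$, while her cutoff stays at $1/2$.

### 4.3 Local Comparison between Mechanisms

The cutoff form also yields the intermediate theorem of [1].

**Definition 3 (Local Dominance [1]).** Let $i=\mathrm{Parent}(j)$. A PRM $\pi^1$ *locally dominates* a PRM $\pi^2$ at trade $j$ if:

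(a) they differ only in shares $\pi(m,i)$ with $m\in\mathrm{Subtree}(j)$;

(b) $\pi^1(j,i)\le\pi^2(j,i)$, and $\pi^1(m,i)\ge\pi^2(m,i)$ for all $m\in\mathrm{Desc}(j)$;

(c) both give the strict ancestors of $i$ their baseline shares.

**Theorem 2 (Theorem 3 of [1]).** *Let Assumptions 1–3 hold, and let $\pi^1$ locally dominate $\pi^2$ at trade $j$. Then $E_j(\pi^2)\subseteq E_j(\pi^1)$, and $E_m(\pi^1)=E_m(\pi^2)$ for every other trade $m$.*

The proof is in Appendix A.2.

## 5 Conclusion

With bounded, Markovian, positive and homogeneous valuations, each seller's problem on each edge is a monopoly pricing problem plus a nonincreasing royalty term. In the lowest-price equilibrium, trade expansion follows by comparing each cutoff with the monopoly cutoff, and the welfare improvement under budget balance follows from that. Homogeneity is what reduces the buyer's willingness to pay to a single multiplier. It would be interesting to know which weaker conditions still permit such a comparison, and whether it extends to buyers who combine data from several sellers.

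## Appendix A Omitted Proofs

### A.1 Verification of Definition 2: Perfect Bayesian Equilibrium

We must give beliefs that follow Bayes' rule where it applies, and under which the prescribed actions are optimal at every information set.

The history seen by player $i$ is a function of her ancestors' valuations. Those valuations and $v_i$ are jointly independent of $(Z_m)_{m\in\mathrm{Desc}(i)}$. Bayes' rule therefore leaves these ratios with their prior law. We assign them the same law at information sets where the rule does not apply.

By (1), (2) and linearity of expectation, choosing $x_i$ and prices $(p_j)_{j\in\mathrm{Children}(i)}$ gives player $i$ the expected utility

$$y_{\mathrm{Parent}(i)}\;x_i\,\Big(v_i-p_i+\sum_{j\in\mathrm{Children}(i)}G_j(v_i,p_j)\Big).$$

The factor $y_{\mathrm{Parent}(i)}\in\{0,1\}$ is fixed by the history, and for the root the first two factors are read as $1$. The prices in (3) maximize each summand. For $i\ne r$, the bracket then equals $\tilde s_i(v_i)-p_i$, so it is optimal to accept exactly when this is nonnegative. ∎

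### A.2 Proof of Theorem 2: Local Comparison

By the induction in Lemma 1, the quantities $a_m$, $g_m$ and $t_m$ depend only on shares $\pi(n,k)$ with $n\in\mathrm{Subtree}(m)$ and $k\in\mathrm{Subtree}(m)\cup\{\mathrm{Parent}(m)\}$. If $m\notin\mathrm{Path}(j)\cup\{j\}$, condition (a) says that none of these shares changes, so the three quantities agree under $\pi^1$ and $\pi^2$.

If $m\in\mathrm{Path}(j)\setminus\{r\}$, then $\mathrm{Parent}(m)\in\mathrm{Path}(i)$. By (c), $g_m=a_mR_m$ under both mechanisms, so $t_m=\tau_m$ under both. Hence $E_m(\pi^1)=E_m(\pi^2)$ for all $m\ne j$.

For trade $j$, mark the two mechanisms by superscripts. By the first paragraph, $a_j$ is the same under both, as are $a_m$ and $t_m$ for all $m\in\mathrm{Desc}(j)$. Condition (b) and (6) give $B_j^1\ge B_j^2$. Condition (b) also lets us choose $\theta\in[0,1]$ with $\pi^1(j,i)=\theta\,\pi^2(j,i)$. Then

$$g_j^1(t)=\theta\,g_j^2(t)+\mathbb E\big[(B_j^1-\theta B_j^2)\,\mathbf 1\{Z_j\ge t\}\big].$$

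The first term is maximized at $t_j^2$, and the second is nonincreasing in $t$. Thus $g_j^1(t)\le g_j^1(t_j^2)$ for all $t>t_j^2$. It follows that $t_j^1\le t_j^2$, and so $E_j(\pi^2)\subseteq E_j(\pi^1)$. ∎
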